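# How Much Can a Net of Threshold Elements Retain with a Given Stability Number?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Amari assigned to each equilibrium state and cycle of a synchronous threshold net a stability number, which guarantees recovery from that many errors. We determine how much memory is compatible with a prescribed stability number. For $n$ elements, arbitrary thresholds, and $1\le s<n/2$, the largest number of equilibrium states with stability number at least $s$ is $2^{\Theta(\min(n,\,n^2/s^2))}$. The greatest length of a single cycle with stability number at least $s$ obeys the same law. In particular, there is a cycle of length $2^{\Omega(n)}$ on which any $\sqrt n$ errors are corrected at every transition. The law also holds when the stability number is replaced by the true radius of one-step error correction.

When the weights are the unscaled correlations acquired by self-organization, the exponent falls to order $n/s$. Whatever the stimuli and thresholds, at most $2^{n/2s}$ equilibrium states then have first stability number at least $s$, and $2^{\lfloor n/(2s+1)\rfloor}$ is attained.

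**Index Terms**—Associative memory, entropy inequality, Hadamard matrix, long cycles, radius of attraction, stability number, threshold element.

## I. Introduction

A net of threshold elements holds information by resting in an equilibrium state or by travelling around a cycle. Amari [1] measured the reliability of such a memory by stability numbers, which are computed from the margins of the elements. He found that a net which learns $m$ orthogonal patterns holds them with stability number about $n/2m$. We ask the converse question. If the stability number is prescribed, and the net and its patterns are free, how many equilibrium states can there be, and how long can a cycle be? We also ask whether self-organization can produce the best nets.

Error correction has been studied mostly for patterns prescribed in advance (see, e.g., [2]–[4]). With specially chosen patterns and many steps of recall, exponentially many patterns can be protected against a linear number of errors [5]. Equilibrium states of random nets with margins of order $\sqrt n$ are treated in [6]–[8], and our lower bound for equilibrium states is what those works lead one to expect. In the other direction, the usual combination of a margin bound with Sauer's lemma [11] limits the number of equilibrium states with all margins at least $2s$ to $n^{O(n^2/s^2)}$. This grows with $n$ even when $s/n$ is fixed.

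Less is known about cycles. There are cycles through all $2^n$ states [9], but they cannot correct errors. Kumar *et al.* [10] recently used rings of blocks of $d$ repeated elements to obtain cycles of length $\exp\Omega(\sqrt{n/d})$ that withstand strong random noise. Their dense nets have stability number about $d/2$. Any construction that repeats each element $\Omega(s)$ times is limited to $2^{O(n/s)}$ states.

The paper has two parts. The first concerns arbitrary nets. Section II shows that the cycles of stability number at least $s$ contain at most $2^{2n^2/s^2}$ states altogether. Section III shows that a single cycle attains the order of this exponent whenever $\sqrt n\le s<n/2$. The difficulty is that the memory must be rewritten again and again without any element ever approaching its threshold. We use a hierarchy of registers, each loaded from smaller ones.

The second part, Section IV, concerns self-organizing nets. There repetition turns out to be optimal, and for equilibrium states with prescribed margins it is exactly so. To our knowledge, the upper bounds and the construction of Section III for cycles are new.

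Several tools are borrowed. Reducing variance by revealing components is familiar from [12], [13], and by Gaussian observation from [14], [15]. Perturbing an extremal distribution is a standard device of information theory (e.g., [16]). The registers are counted by a classical volume argument from the geometry of numbers [17].

## II. Upper Bounds for Arbitrary Nets

### A. Nets and Stability Numbers

We use the model of [1, Sec. II]. A net is specified by an $n\times n$ matrix $W$ with $|w_{ij}|\le1$ and a real threshold vector $h$. Its states are the vectors $x\in\{-1,1\}^n$, and its transition operator is
$$Tx=\operatorname{sgn}(Wx-h).$$
No component of $Wx-h$ is allowed to vanish. Self-connections are permitted, and $x$ and $-x$ are counted as different states. With $w_i$ the $i$th row of $W$, the *margins* at $x$ are
$$u_i(x)=|w_i\cdot x-h_i|.$$

Let $s(x,k)$ be the integer part of half the $(k+1)$st smallest margin, the largest margin being used if $k\ge n$. Write dis for the Hamming distance. One error changes $w_i\cdot x$ by at most 2, which gives [1, Lemma 2]
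$$\operatorname{dis}(z,x)\le s(x,k)\ \Longrightarrow\ \operatorname{dis}(Tz,Tx)\le k. \tag{1}$$

An equilibrium state is regarded as a cycle of length 1. For $x$ on a cycle, put
$$s_0(x)=0,\qquad s_j(x)=s\bigl(x,s_{j-1}(Tx)\bigr).$$
This sequence is bounded and, by induction, nondecreasing. Its limit $s(x)$ satisfies
$$s(x)=s\bigl(x,s(Tx)\bigr). \tag{2}$$
The *stability number* of a cycle is the minimum of $s(x)$ over its states. This agrees with [1], whose sweeps around the cycle compute a subsequence of the $s_j(x)$. The *first stability number* is $s_1(x)=s(x,0)$. Repeated use of (1) gives
$$\operatorname{dis}(z,x)\le s(x)\ \Longrightarrow\ T^jz=T^jx\ \text{ for all large } j. \tag{3}$$

We say that $x$ has *direct radius* at least $r$ if $Tz=Tx$ whenever $\operatorname{dis}(z,x)\le r$. This notion depends only on $T$. By (1), the direct radius is at least $s(x,0)$.

### B. Firm Sets

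One condition covers all these kinds of stability. For $u>0$, call a set $S$ of states *$u$-firm* if $TS=S$ and
$$(Tx-Tx')\cdot W(x-x')\ge u\,\|Tx-Tx'\|^2\qquad(x,x'\in S). \tag{4}$$

*Lemma 1:* Let $S$ be a union of cycles.

a) If all margins on $S$ are at least $u$, then $S$ is $u$-firm.

b) If all the cycles have stability number at least $s\ge1$, then $S$ is $s$-firm.

*Proof:* Let $x\ne x'$ belong to $S$. Let $D$ be the set of components in which $y=Tx$ and $y'=Tx'$ differ. For $i\in D$, the numbers $w_i\cdot x$ and $w_i\cdot x'$ lie on opposite sides of $h_i$. Hence (4) is equivalent to
$$\sum_{i\in D}\{u_i(x)+u_i(x')\}\ge2u|D|, \tag{5}$$
and a) follows.

For b), note that $T$ is one-to-one on $S$. By (3), no state can be both within $s(y)$ of $y$ and within $s(y')$ of $y'$. Thus $|D|>s(y)+s(y')$. By (2), at most $s(y)$ margins at $x$ are below $2s$, and at most $s(y')$ margins at $x'$ are. The left side of (5) is therefore at least
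$$2s\{2|D|-s(y)-s(y')\}>2s|D|.\qquad∎$$

The direct radius may be much larger than $s(x,0)$. After the largest weights are deleted, however, the stability number accounts for at least half of it.

*Lemma 2:* Let every state of a set $S$ have direct radius at least $r$, where $1\le r\le n$. Then some net of $n$ elements agrees with $T$ on $S$ and has all margins on $S$ greater than $r$.

*Proof:* Fix $i$. Let $A$ index $r$ largest numbers among the $|w_{ij}|$, and put $\omega=\sum_{j\in A}|w_{ij}|$. If $\omega=0$, the element is constant and may be given a threshold of large absolute value.

Otherwise, let $x\in S$ and give its components in $A$ the least favorable values. The output does not change, so
$$(Tx)_i\Bigl(\sum_{j\notin A}w_{ij}x_j-h_i\Bigr)>\omega .$$
Also $|w_{ij}|\le\omega/r$ for $j\notin A$. Delete the weights in $A$, and multiply the remaining weights and $h_i$ by $r/\omega$. A slight change of the threshold removes any ties. ∎

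Let $x$ be a random state with any distribution on a $u$-firm set, and let $y=Tx$. Averaging (4) over two independent copies of $x$ yields
$$\sum_i\operatorname{Cov}(y_i,\,w_i\cdot x)\ge u\sum_i\operatorname{Var}y_i . \tag{6}$$

### C. Two Entropy Lemmas

Entropy $H$ and mutual information $I$ are measured in natural units. For a random state $x$, let $\sigma_j$ be the standard deviation of $x_j$. Let $\Gamma$ be the matrix of correlation coefficients
$$\Gamma_{ij}=\frac{\operatorname{Cov}(x_i,x_j)}{\sigma_i\sigma_j},$$
indexed by the nonconstant components, and let $\rho$ be its largest eigenvalue.

*Lemma 3:* Let $S$ be a set of states and let $\lambda>0$. Suppose that $\rho\ge\lambda$ for every distribution on $S$ other than a point mass. Then $|S|\le2^{n/\lambda}$.

*Proof:* Fix $0<\lambda'<\lambda$. Let the distribution $\pi$ on $S$ minimize
$$\Phi=\sum_jH(x_j)-\lambda'H(x).$$
Suppose that $\pi$ is not a point mass. Take a unit eigenvector $e$ of $\Gamma$ for $\rho$, and put
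$$\phi(x)=\sum_je_j\,(x_j-\mathbb Ex_j)/\sigma_j .$$
Then $\mathbb E\phi=0$, $\mathbb E\phi^2=\rho$, and $\operatorname{Cov}(\phi,x_j)=\rho e_j\sigma_j$.

For small $\epsilon$ of either sign, $\pi(1+\epsilon\phi)$ is a distribution. At $\epsilon=0$, the second derivative of $H(x)$ is $-\mathbb E\phi^2=-\rho$. For nonconstant $x_j$, that of $H(x_j)$ is $-\operatorname{Cov}(\phi,x_j)^2/\sigma_j^2=-\rho^2e_j^2$. Hence
$$\Phi''=\rho(\lambda'-\rho)<0,$$
contrary to minimality.

The minimum is thus attained at a point mass and equals 0. The uniform distribution now gives $\lambda'\ln|S|\le n\ln2$. Let $\lambda'\to\lambda$. ∎

For a random state $\zeta$ and an observation $Y$, write
$$v(\zeta)=\frac1n\sum_j\operatorname{Var}\zeta_j,\qquad v(\zeta\mid Y)=\frac1n\sum_j\mathbb E\operatorname{Var}(\zeta_j\mid Y).$$

*Lemma 4:* Let $TS=S$ and $0<\kappa<\ln|S|$. There is a random state $x$ in $S$, with $v(x)>0$, such that
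$$I(x;Y)\ge\kappa\Bigl\{\sqrt{v(x)}-\sqrt{v(\zeta\mid Y)}\Bigr\} \tag{7}$$
for every observation $Y$ and for both $\zeta=x$ and $\zeta=Tx$. In particular, $v(Tx)\ge v(x)$.

*Proof:* Choose the distribution on $S$ that minimizes $\kappa\sqrt{v(x)}-H(x)$. The uniform distribution gives a negative value, so the minimizer is not a point mass.

Given a value of $Y$, the law of $\zeta$ is again a distribution on $S$. It has the same entropy as the conditional law of $x$, because $T$ permutes $S$. Compare it with the minimizer, average over $Y$, and use the concavity of the square root. This gives (7). A constant $Y$ gives the last assertion. ∎

### D. The Number of Stable States

*Theorem 1:* Every $u$-firm set $S$ satisfies
$$|S|\le2^{2n^2/u^2}.$$
If it consists of equilibrium states, then $|S|\le2^{n^2/u^2}$.

*Proof:* We first treat equilibrium states. Take a distribution on $S$ other than a point mass, and put $V=\sum_j\sigma_j^2$. Since $\Gamma$ is positive semidefinite with unit diagonal, $(\Gamma^2)_{jj}\le\rho$. By (6) and the Cauchy–Schwarz inequality,
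$$uV\le\sum_{i,j}(\sigma_iw_{ij})(\sigma_j\Gamma_{ij})\le\sqrt{nV}\,\Bigl\{\sum_j\sigma_j^2(\Gamma^2)_{jj}\Bigr\}^{1/2}\le V\sqrt{n\rho}.$$
Thus $\rho\ge u^2/n$, and Lemma 3 applies.

In the general case, take $0<\kappa<\ln|S|$ and $x$ as in Lemma 4. Put $y=Tx$ and $\gamma_i=\operatorname{Cov}(y_i,w_i\cdot x)$, and let $\tau_i$ be the standard deviation of $y_i$. Consider an $i$ with $\tau_i>0$. Conditional expectation given a two-valued variable coincides with linear regression on it. Since $\|w_i\|^2\le n$,
$$v(x)-v(x\mid y_i)=\frac1{n\tau_i^2}\sum_j\operatorname{Cov}(x_j,y_i)^2\ge\frac{\gamma_i^2}{n^2\tau_i^2}.$$
The binary entropy of a probability $p$ is at most $2\sqrt{p(1-p)}$ bits, so $I(x;y_i)\le\tau_i\ln2$. Hence (7), with $Y=y_i$ and $\zeta=x$, gives
$$\tau_i\ln2\ge\frac{\kappa}{2n^2\sqrt{v(x)}}\cdot\frac{\gamma_i^2}{\tau_i^2}.$$

Sum over these $i$. On the left, $\sum\tau_i\le n\sqrt{v(y)}$. On the right, by (6),
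$$\sum\frac{\gamma_i^2}{\tau_i^2}\ge\frac{(\sum\gamma_i)^2}{\sum\tau_i^2}\ge u^2n\,v(y).$$
Since $v(y)\ge v(x)$, we obtain $\kappa\le2(n/u)^2\ln2$. Let $\kappa\to\ln|S|$. ∎

Together with Lemmas 1 and 2, this shows that at most $2^{1/\delta^2}$ equilibrium states can each correct every set of $\delta n$ errors in one step. The bound holds however large the net is and however its weights are chosen.

## III. Nets That Attain the Bounds

### A. Designs and Their Cost

It is convenient to construct a net in another normalization first. A *design* of size $\nu$ has states $z\in\{0,1\}^\nu$ and affine *fields*
$$F_i(z)=a_{i0}+\sum_{j=1}^{\nu}a_{ij}z_j .$$
The next output of element $i$ is 1 exactly when $F_i(z)>0$. A state is *safe* if $|F_i(z)|\ge1$ for all $i$. The *cost* of element $j$ is $\mu_j=\max_i|a_{ij}|$, and the cost of the design is $\mu=\sum_{j=1}^\nu\mu_j$.

*Lemma 5:* Let $s\ge1$ and $n\ge\nu+2s\mu$. There are a net of $n$ elements and an injection $\iota$ of the states of the design into those of the net such that, for each safe state $z$ with successor $z'$,
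$$T\iota z=\iota z',\qquad s(\iota z,0)\ge s .$$

*Proof:* Replace element $j$ by $r_j=\max(1,\lceil2s\mu_j\rceil)$ copies, each with output $2z_j-1$. Join each copy of $j$ to each copy of $i$ with weight $2sa_{ij}/r_j$, whose absolute value is at most 1. With a suitable threshold, the weighted sum minus the threshold at a copy of $i$ equals $4sF_i(z)$.

Unused elements are left unconnected, with threshold $-4s$ and output 1. A slight change of the thresholds removes ties. ∎

### B. Registers

We need a design that holds $B$ bits at cost $O(\sqrt B)$. Let $k\ge2$, $d=2^k$, and $B=d^2$. Define
$$U_{pp'}=d^{-1}(-1)^{p\cdot p'},\qquad p,p'\in\{0,1\}^{2k}.$$
This normalized Hadamard matrix is symmetric, with $U^2$ the identity and trace 0. Its eigenspaces $V_+$ and $V_-$ are therefore orthogonal and of dimension $B/2$. Put
$$\mathcal C_k=\{c\in\mathbb Z^B:\ \|c\|_\infty\le32,\ \ \|Uc-c\|_\infty\le\tfrac14\}.$$
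The *word* of $c\in\mathcal C_k$ is the string of $64B$ bits $z_{p,l}$, $-31\le l\le32$, in which $z_{p,l}=1$ exactly when $c_p\ge l$. These strings are the *words of order $k$*.

*Lemma 6:* There are at least $2^B$ words of order $k$. Moreover, there is a set $J_k$ of $B/16$ positions on which the words take all possible values.

*Proof:* Vaaler's theorem [17] states that the intersection of $[-\frac12,\frac12]^B$ with a $q$-dimensional linear subspace has $q$-dimensional volume at least 1. Hence
$$P=\bigl(V_+\cap[-16,16]^B\bigr)+\bigl(V_-\cap[-\tfrac1{16},\tfrac1{16}]^B\bigr)$$
has volume at least $32^{B/2}8^{-B/2}=2^B$. By averaging over translations, some translate of $P$ contains at least $2^B$ integer points.

Subtract one of these points from all of them. Each difference has the form $c=c_++c_-$, with $c_\pm\in V_\pm$, $\|c_+\|_\infty\le32$, and $\|c_-\|_\infty\le\frac18$. Since $c$ is integral, $\|c\|_\infty\le32$. Since $Uc-c=-2c_-$, we have $c\in\mathcal C_k$.

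By Sauer's lemma [11], a family of binary strings of length $b$ that takes all values on no set of $D\le b$ positions has at most $(eb/D)^D$ members. For $b=64B$ and $D=B/16$, this is $(1024e)^{B/16}<2^B$. ∎

A *register of order $k$* consists of $64B$ elements $z_{p,l}$ with the *holding fields*
$$G_{p,l}(z)=4\bigl\{(Uc(z))_p-l+\tfrac12\bigr\},\qquad c_p(z)=\sum_lz_{p,l}-32 .$$
If $z$ is the word of $c$, then $c(z)=c$, and $(Uc)_p$ is within $\frac14$ of the integer $c_p$. Consequently every element $q=(p,l)$ satisfies
$$1\le(2z_q-1)\,G_q(z)\le255. \tag{8}$$
Each word is thus a safe equilibrium state. All coefficients have absolute value $4/d$, so the cost is $256d$. Lemmas 5 and 6 give the following result.

*Theorem 2:* Let $B=4^k$ with $k\ge2$, and let $n\ge64B+512s\sqrt B$. Some net of $n$ elements has at least $2^B$ equilibrium states with first stability number at least $s$.

### C. The Controller

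To obtain a cycle, we must move a register from word to word. Changing one bit at a time will not do, since (8) is guaranteed only on words. Nor may the register be read by giving each of its elements an outgoing weight of order 1, since that would cost order $B$. Both operations will be performed indirectly, under a small controller.

A *controller* is a deterministic one-tape machine with a fixed finite program and $\ell$ tape squares. The initial inscription is arbitrary and may be used to mark out the tape. A square may have an *output line*, which displays one bit of its symbol. It may also have an *input line*, which is an outside element whose output the head sees together with the symbol. The next lemma adapts the usual simulation of automata by threshold elements [18].

*Lemma 7:* A controller can be simulated step for step by a design of size $O(\ell)$, with output lines delayed by one step. All its fields are odd integers. In this design each element and input line takes part in $O(1)$ connections, with coefficients $O(1)$.

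*Proof:* Include the state of the machine in the symbol under the head. The next symbol of a square is determined by its *situation*, meaning the symbols and input bits of that square and its two neighbors. Missing neighbors and inputs are treated as constants.

For each square and situation, provide an element that is to fire exactly when this situation held one step earlier. The indicator that a square now carries a given symbol is the sum of its elements whose situations produce that symbol. A situation is therefore a conjunction of six conditions with affine indicators. Twice the sum of these indicators, minus 11, is the required field.

One further element per square, with constant field $-1$, fires at time 0 and is counted as producing the initial symbol. The field of an output line is twice the indicator of its bit, minus 1. ∎

### D. A Hierarchy of Registers

Fix $m\ge2$. For $2\le k\le m$, *level $k$* consists of 4096 registers of order $k$. The *array* $A_k$ is the list of their outputs at the positions $J_k$. Its length is
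$$4096\cdot4^k/16=64\cdot4^{k+1},$$
which is exactly the length of a word of order $k+1$. Level 1, and the array $A_1$, consist of 1024 output lines of the controller. For these lines put $G_q=2z_q-1$, so that (8) holds for them too.

The *gate* of an element $q$ by an output line $e$ is a new element with field
$$G_q-256(1-e).$$
As long as (8) holds, this field has absolute value at least 1, and the output at time $t+1$ is $z_q(t)e(t)$. Note that a gate obtains $z_q$ from the holding field, and so uses only small coefficients.

Each register $X$ of level $k$ receives its own copy of the following three devices. Here $d=2^k$, and we write $p=(\alpha,\beta)$ with $\alpha,\beta\in\{0,1\}^k$.

*1) Loading.* Provide an output line $e_X$, a gate $g_q$ by $e_X$ for each element $q$ of level $k-1$, and an element $g_0$ with field $2e_X-1$. Form $\hat G_q$ from $G_q$ by replacing each variable by its gate and multiplying the constant term by $g_0$. Then
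$$\hat G_q(t+1)=e_X(t)\,G_q(t).$$
If $r$ is the $i$th element of $X$ and $q$ is the $i$th element of $A_{k-1}$, the field of $r$ is defined to be
$$G_r+256\,\hat G_q . \tag{9}$$

Suppose that all registers hold words at times $t$ and $t+1$. If $e_X(t)=0$, the second term of (9) vanishes at time $t+1$, and $X(t+2)=X(t+1)$. If $e_X(t)=1$, that term has absolute value at least 256 and overrides the first, so that $X(t+2)=A_{k-1}(t)$. In both cases (9) has absolute value at least 1.

*2) Reading.* Provide $d$ output lines $b_{\alpha'}$ and one output line $f_X$. For $p'=(\alpha',\beta')$, let $g'_{p',l}$ be the gate of the element $(p',l)$ of $X$ by $b_{\alpha'}$. Put
$$\Lambda_\beta=\frac1d\sum_{p'=(\alpha',\beta')}(-1)^{\beta\cdot\beta'}\Bigl\{c_{p'}(z)-2\sum_lg'_{p',l}+64\,b_{\alpha'}\Bigr\}.$$
Provide $64d$ *sensors* $(\beta,l)$, which serve as input lines of the controller, with fields
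$$4\bigl(\Lambda_\beta-l+\tfrac12\bigr)-1000d\,(1-f_X). \tag{10}$$

In every state $|\Lambda_\beta|\le160d$. Hence (10) is at most $-1$ whenever $f_X=0$.

Suppose instead that $f_X=1$, that $b_{\alpha'}=\alpha\cdot\alpha'\bmod2$ for some $\alpha$, and that the gates have settled. The expression in braces then equals
$$(1-2b_{\alpha'})c_{p'}=(-1)^{\alpha\cdot\alpha'}c_{p'},$$
so $\Lambda_\beta=(Uc)_{(\alpha,\beta)}$. Thus (10) equals $G_{(\alpha,\beta),l}$. By (8), it has absolute value at least 1, and the sensor reports the bit $z_{(\alpha,\beta),l}$.

*3) A table for $J_k$.* Provide $d$ output lines $b^*_\alpha$ and $64d$ input lines $(\beta,l)$ with fields
$$2\sum_{\alpha:\ ((\alpha,\beta),l)\in J_k}b^*_\alpha-1 .$$
These fields are always odd. By raising a single line $b^*_\alpha$, the controller can learn whether any given position belongs to $J_k$.

Level $k$ and its devices consist of the following elements.

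| Elements | Number | Cost of each |
|---|---|---|
| Register elements and gates | $O(d^2)$ | $O(1/d)$ |
| Lines $b_{\alpha'}$, lines $b^*_\alpha$, input lines | $O(d)$ | $O(1)$ |
| $e_X$, $f_X$, $g_0$ | $O(1)$ | $O(d)$ |

The first row includes the connections to the gates of level $k+1$. For the second, the coefficient of $b_{\alpha'}$ in (10) has absolute value at most 256. For the third, the constant term of a holding field is $O(d)$.

We give the controller $O(2^m)$ squares, enough for all the lines and for $O(m^2)$ bits of work space. Summing over the levels, the whole design has
$$\nu=O(4^m),\qquad\mu=O(2^m). \tag{11}$$

Initially every register holds the word of $c=0$, and all lines and all elements of the devices are 0. The controller changes one output line at a time and idles five steps after each change, so that everything settles. It also obeys two rules.

- It raises $e_X$, for $X$ of level $k$, only when $A_{k-1}$ is a word of order $k$. Its next change of a line is to lower $e_X$.
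- It raises $f_X$ only when the lines of $X$ satisfy $b_{\alpha'}=\alpha\cdot\alpha'\bmod2$ for some $\alpha$. Its next change of a line is to lower $f_X$.

By induction on time and the properties of the three devices, all registers always hold words and *every state visited is safe*.

Under these rules, the controller can read any bit of any register. By scanning the table it can locate, and hence read, the $i$th bit of any array. Reading changes no array or register and needs $O(m)$ bits of work space.

*Lemma 8:* Under the same rules, the controller can give any prescribed value to any bit of $A_k$, for $1\le k\le m$. The other bits of $A_k$ and all higher levels are left unchanged. The procedure uses $O(km)$ bits of work space, and its program does not depend on $m$.

*Proof:* For $k=1$, the bit is an output line. Let $k\ge2$, and let $X$ be the register containing the bit. By reading and by the procedure for $k-1$, the controller sets $A_{k-1}$ to zero and runs it through all binary strings, as a counter. It tests each string for two properties.

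a) The string is a word of order $k$. This means that its bits $z_{p,l}$ are nonincreasing in $l$ and that
$$4\Bigl|\sum_{p'}(-1)^{p\cdot p'}c_{p'}-d\,c_p\Bigr|\le d\quad\text{for all }p .$$

b) On $J_k$, the string agrees with the present content of $X$, except that the chosen bit has the prescribed value.

Both tests are made by reading bits one at a time, with a bounded number of indices and accumulators of $O(m)$ bits. By Lemma 6, some string passes. The controller then raises and lowers $e_X$, which loads that string into $X$.

No other register of level $k$ or higher is loaded. The recursion has depth $k$ and keeps $O(m)$ bits at each depth. ∎

### E. Long Cycles

*Theorem 3:* There is an absolute constant $K$ with the following property. If $N,s\ge1$ and $n\ge K(N+s\sqrt N)$, then some net of $n$ elements has a cycle of length at least $2^N$ on which $s(x,0)\ge s$ at every state.

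*Proof:* Take the least $m\ge2$ with $4^m\ge N$. By Lemma 8, the controller can increment $A_m$ forever, as a binary counter that returns to zero on overflow. The trajectory is safe and eventually periodic. On its cycle $A_m$ takes every value, so the length is at least $2^N$. Apply (11) and Lemma 5. ∎

The controller may equally use $A_m$ as the tape of any fixed Turing machine. Thus a computation on $N$ squares can be carried out by $O(N+s\sqrt N)$ elements, with any $s$ errors corrected at every transition. Repetition would need order $sN$ elements. The simulation is slow, since writing a bit may take exponential time.

We can now answer the question of the Introduction. Let $M(n,s)$ be the largest number of equilibrium states with stability number at least $s$ in a net of $n$ elements. Let $L(n,s)$ be the greatest length of a cycle with stability number at least $s$.

*Theorem 4:* There is an absolute constant $c_0>0$ such that, for all integers $1\le s<n/2$,
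$$c_0\min\Bigl(n,\frac{n^2}{s^2}\Bigr)\le\log_2M(n,s)\le\min\Bigl(n,\frac{n^2}{s^2}\Bigr),$$
$$c_0\min\Bigl(n,\frac{n^2}{s^2}\Bigr)\le\log_2L(n,s)\le\min\Bigl(n,\frac{2n^2}{s^2}\Bigr).$$
The same inequalities hold if the states are required instead to have direct radius at least $s$.

*Proof:* The upper bounds follow from Lemmas 1 and 2, Theorem 1, and the fact that there are $2^n$ states.

For the lower bounds, put $N=\lfloor c_1\min(n,n^2/s^2)\rfloor$ with a sufficiently small constant $c_1$. If $N\ge1$, apply Theorem 3, and apply Theorem 2 with $N\le B\le16N$.

If $N=0$, two states suffice. Take all thresholds equal to $\frac12$, and all weights equal to 1 or all equal to $-1$. The two constant vectors are equilibrium states in the first case and form a cycle in the second. Their margins are at least $n-\frac12>2s$.

In all these constructions $s(x,0)\ge s$, which implies both kinds of stability. ∎

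## IV. Self-Organizing Nets

### A. Equilibrium States

Under the learning rules of [1, Sec. III], a stationary ergodic sequence of stimuli $\eta(t)\in\{-1,1\}^n$ produces the weights
$$W=\mathbb E\,\eta(t)\eta(t)^{\mathsf T}\quad\text{(type I)},\qquad W=\mathbb E\,\eta(t)\eta(t-1)^{\mathsf T}\quad\text{(type II)}.$$
We call a net of either kind, with arbitrary thresholds, a *learned net*. This includes all choices of patterns, frequencies, and noise. As in [1], stability numbers are computed from these weights without rescaling. The upper bounds of this section concern those numbers, and are not asserted for the direct radius.

The components of the stimuli are unit vectors for the inner product given by the expected product. Hence every learned net has a representation
$$w_{ij}=\mathbf a_i\cdot\mathbf b_j,\qquad\|\mathbf a_i\|=\|\mathbf b_j\|=1, \tag{12}$$
in a finite-dimensional Euclidean space.

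*Theorem 5:* In a learned net, a $u$-firm set of equilibrium states has at most $2^{n/u}$ members. A type I net attains this bound whenever $u$ is an odd divisor of $n$.

In particular, at most $2^{n/2s}$ equilibrium states have $s_1(x)\ge s$, and at most $2^{n/s}$ have $s(x)\ge s$. For $1\le s<n/2$, some type I net has $2^{\lfloor n/(2s+1)\rfloor}$ equilibrium states with $s_1(x)\ge s$.

*Proof:* Take a distribution on the set other than a point mass, and put $V=\sum_j\sigma_j^2$. By (6) and (12),
$$uV\le\sum_{i,j}\Gamma_{ij}\,(\sigma_i\mathbf a_i)\cdot(\sigma_j\mathbf b_j)\le\rho\Bigl(\sum_i\|\sigma_i\mathbf a_i\|^2\Bigr)^{1/2}\Bigl(\sum_j\|\sigma_j\mathbf b_j\|^2\Bigr)^{1/2}=\rho V .$$
Lemma 3 gives the bound, and Lemma 1 gives its two special cases.

Now divide the elements into blocks, and let each stimulus assign an independent fair sign to each block. The type I weights are 1 within a block and 0 elsewhere. With blocks of odd size $u$ and zero thresholds, each of the $2^{n/u}$ stimuli is an equilibrium state with all margins $u$. For the last assertion, use $\lfloor n/(2s+1)\rfloor$ blocks of size at least $2s+1$, and thresholds $\frac12$. ∎

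For comparison, the orthogonal patterns of [1] give about $n/2s$ memories at first stability number $s$. Theorem 5 shows that this same quantity bounds the binary logarithm of the number of memories when the stimuli are unrestricted.

### B. Cycles

*Theorem 6:* In a learned net, every $u$-firm set $S$ satisfies
$$\ln|S|\le\frac{9n}{2u}.$$
In particular, the cycles with stability number at least $s$ contain at most $e^{9n/2s}$ states. Conversely, for $1\le s<n/2$, some type II net with suitable thresholds has such a cycle of length $2^{\Omega(n/s)}$.

*Proof:* Take $0<\kappa<\ln|S|$ and $x$ as in Lemma 4. Put $y=Tx$, $v=v(x)$, and $\xi=\sum_jx_j\mathbf b_j$, so that $w_i\cdot x=\mathbf a_i\cdot\xi$. We observe
$$Y_t=\sqrt t\,\xi+Z,$$
where $Z$ is an independent standard Gaussian vector.

Let $\mathbf a$ be a unit vector and let $\epsilon=\pm1$ be a function of $x$. Put $\delta=\epsilon-\mathbb E[\epsilon\mid Y_t]$ and $\omega=\mathbb E\operatorname{Var}(\epsilon\mid Y_t)$. Since $\epsilon$ is a sign, $\mathbb E|\delta|=\mathbb E\delta^2=\omega$. Hölder's inequality then gives $\mathbb E|\delta|^{4/3}\le\omega$. Given $Y_t$, the vectors $\sqrt t\,\xi$ and $-Z$ differ by a constant. Using Hölder's inequality again, with $\mathbb E(\mathbf a\cdot Z)^4=3$, we get
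$$\sqrt t\,\bigl|\mathbb E\operatorname{Cov}(\epsilon,\mathbf a\cdot\xi\mid Y_t)\bigr|=\bigl|\mathbb E[(\mathbf a\cdot Z)\delta]\bigr|\le3^{1/4}\omega^{3/4}. \tag{13}$$

First sum (13) over the pairs $(\epsilon,\mathbf a)=(y_i,\mathbf a_i)$. Apply (6) to the conditional distributions, and use the concavity of $\omega^{3/4}$. The result is
$$u\sqrt t\;v(y\mid Y_t)\le3^{1/4}v(y\mid Y_t)^{3/4},\qquad\text{that is,}\qquad v(y\mid Y_t)\le\frac3{u^4t^2}.$$

Next sum (13) over the pairs $(x_j,\mathbf b_j)$. Since $v(x\mid Y_t)\le v$,
$$\mathbb E\bigl\|\xi-\mathbb E[\xi\mid Y_t]\bigr\|^2\le3^{1/4}n\,v^{3/4}\,t^{-1/2}.$$
By the theorem of Guo, Shamai, and Verdú [19], the left side equals $2\,\frac{d}{dt}I(x;Y_t)$. Integration gives
$$I(x;Y_t)\le3^{1/4}n\,v^{3/4}\sqrt t .$$

Choose $t^2=27/(u^4v)$. Then $v(y\mid Y_t)\le v/9$ and $I(x;Y_t)\le3n\sqrt v/u$. Inequality (7), with $\zeta=y$, yields
$$\tfrac23\,\kappa\sqrt v\le3n\sqrt v/u .$$
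Letting $\kappa\to\ln|S|$ proves the upper bound.

For the converse, apply Lemma 7 to an $N$-bit binary counter. We obtain a design of size $\nu=O(N)$ with a safe cycle of length at least $2^N$. Its coefficient matrix $A=(a_{ij})$ has absolute row and column sums bounded by a constant integer $\Delta$.

The absolute values of the entries of $A/\Delta$ form a doubly substochastic matrix. By Birkhoff's theorem, such a matrix is a convex combination of partial permutation matrices. Restore the signs, and note that a signed partial permutation matrix is the mean of two signed permutation matrices. Mixing equally with the uniform distribution on all signed permutation matrices, we obtain a random signed permutation matrix $Q$ with $\mathbb EQ=A/2\Delta$.

With independent copies $Q_t$, the chain $\eta(t)=Q_t\eta(t-1)$ on $\{-1,1\}^\nu$ is ergodic and has uniform stationary distribution. Its type II matrix is therefore $A/2\Delta$. Repeat each component $4\Delta s$ times, and fill any remaining components with independent fair signs. The learned weights are exactly those in the proof of Lemma 5, with $r_j=4\Delta s$ for all $j$. That proof supplies the thresholds and the cycle whenever $n\ge4\Delta s\nu$.

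This settles the case of large $n/s$. For bounded $n/s$, use the cycle of length 2 in the proof of Theorem 4. Its weights are learned by presenting the two constant vectors alternately. ∎

The stimuli that teach this long cycle form a random process. They are not the cycle itself.

## V. Conclusions

For $1\le s<n/2$, a net of $n$ threshold elements can retain $\Theta(\min(n,n^2/s^2))$ bits with stability number $s$, and no more. This is so whether the bits select an equilibrium state or a position on a single cycle. Stability up to order $\sqrt n$ therefore costs only a constant factor of memory. With unscaled correlation weights the corresponding quantity is $\Theta(n/s)$. At $s=\sqrt n$, a designed net thus holds order $n$ bits and a learned net only order $\sqrt n$.

The constants in our constructions are poor, and the best constants in Theorem 4 remain unknown. It also remains open whether a memory of optimal size and stability can be rewritten in polynomial time.
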